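\documentclass[10pt,twocolumn]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Proposition}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\LML}{\mathcal{L}_{\mathrm{ML}}}

\begin{document}

\title{Monotonicity of Composite Likelihoods by Random Ordering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Composite likelihoods replace the likelihood of a graphical model by
conditional probabilities of blocks of variables.
Yasuda, Kataoka, Waizumi and Tanaka proved that, when all blocks of size $k$
are used, the composite likelihood decreases with $k$ from the
pseudo-likelihood to the true log-likelihood.
In this paper, we give a simpler proof: the inequalities are immediate for the
initial segments of one ordering of the variables, and averaging over the
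ordering gives the theorem.
We also apply the argument to smaller families of blocks for restricted
Boltzmann machines.
\end{abstract}

\section{Introduction}

Maximum likelihood (ML) estimation in a graphical model involves a normalizing
constant with exponentially many terms.
The pseudo-likelihood (PL)~\cite{Besag} avoids this constant by predicting each
variable from the others, and \textit{composite likelihoods}
(CLs)~\cite{Lindsay} do the same with blocks of variables.
The statistical efficiency of CLs was studied in~\cite{Liang,Dillon}, and their
relation to contrastive divergence in~\cite{Asuncion}.
More recently, Li et al.~\cite{Li} showed that the asymptotic variance decreases
with the size of a uniformly random block.

Yasuda et al.~\cite{Yasuda} compared the CLs themselves.
Their main theorem (Proposition~2 there and below) says that the CL over all
blocks of size $k$ is nonincreasing in $k$, for every discrete model, data set
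and parameter.
They prove it through a formula for the difference of consecutive remainder
terms, which rests on a double counting.
The closest other work known to us is by Fong and Holmes~\cite{Fong}, who
express the analogous block average in a Bayesian model as a cumulative sum of
cross-validation scores.
For discrete observations these scores are nonpositive, so their identity also
implies monotonicity.
Its derivation combines the chain rule, averaged over permutations, with an
induction that uses the same double counting.

In the first part of this paper, we prove the theorem at full strength without
computing any difference, by placing blocks of all sizes on one random chain.
This device is classical and we claim no novelty for it.
It comes from Lubell's proof of Sperner's theorem~\cite{Lubell}, and averages of
log-probabilities over orderings appear in~\cite{Uria,Fong}.
Our contribution is the observation that the device alone suffices when it is
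applied directly to whole blocks.
In the second part, we use the same proof to obtain cheaper monotone bounds for
restricted Boltzmann machines (RBMs).
No cited result is used in any proof.

\section{Composite Likelihood Estimation}

Let $\bm{x}=\{x_i\mid i\in\Omega\}$, with $\Omega=\{1,\ldots,n\}$, be discrete
variables with distribution
\begin{align}
P(\bm{x}\mid\bm{\theta}):=Z(\bm{\theta})^{-1}
\exp\big(-E(\bm{x}\mid\bm{\theta})\big).
\label{eq:model}
\end{align}
Here $E$ is any real-valued energy whose normalizing constant $Z(\bm{\theta})$
is finite.
Let $Q$ be the empirical distribution of a finite data set.
We fix an arbitrary $\bm{\theta}$ and omit it from the notation, so that the
true log-likelihood is $\LML:=\sum_{\bm{x}}Q(\bm{x})\ln P(\bm{x})$.

For a \textit{block} $c\subseteq\Omega$, write
$\bm{x}_c:=\{x_i\mid i\in c\}$, $\bar{c}:=\Omega\setminus c$ and
\begin{align*}
\ell(c):=\sum_{\bm{x}}Q(\bm{x})\ln P(\bm{x}_c\mid\bm{x}_{\bar{c}}).
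\end{align*}
In particular, $\ell(\Omega)=\LML$.
The CL of a family $\cF$ of blocks covering $\Omega$ is the mean
\begin{align*}
\cL_{\cF}:=\frac{1}{|\cF|}\sum_{c\in\cF}\ell(c).
\end{align*}

By the definition of conditional probability,
\begin{align}
P(\bm{x}_c\mid\bm{x}_{\bar{c}})
=\frac{P(\bm{x})}
{\sum_{\bm{y}:\,\bm{y}_{\bar{c}}=\bm{x}_{\bar{c}}}P(\bm{y})}.
\label{eq:cond}
\end{align}
Enlarging $c$ leaves the numerator unchanged and can only add positive terms to
the denominator. Hence
\begin{align}
c\subseteq c'\quad\Longrightarrow\quad\ell(c)\geq\ell(c').
\label{eq:nested}
\end{align}

\begin{theorem}[\cite{Yasuda}]\label{prop:upper}
Every CL satisfies $\cL_{\cF}\geq\LML$.
\end{theorem}
\begin{proof}
Put $c'=\Omega$ in (\ref{eq:nested}) and average over $c\in\cF$.
\end{proof}

\subsection{Systematic Choice of Blocks}

For $1\leq k\leq n$, let $\cF_k$ consist of all $k$-element subsets of $\Omega$.
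Thus $\cL_{\cF_1}$ is the PL. The main theorem is the following.

\begin{theorem}[\cite{Yasuda}]\label{prop:mono}
For every model (\ref{eq:model}), every data set and every $\bm{\theta}$,
\begin{align*}
\cL_{\cF_1}\geq\cL_{\cF_2}\geq\cdots\geq\cL_{\cF_n}=\LML.
\end{align*}
\end{theorem}
\begin{proof}
Order $\Omega$ uniformly at random, and let $c_k$ be the set of the first $k$
labels. By (\ref{eq:nested}),
\begin{align}
\ell(c_1)\geq\ell(c_2)\geq\cdots\geq\ell(c_n)=\LML.
\label{eq:chain}
\end{align}
Relabeling preserves the distribution of the ordering, so $c_k$ is uniform on
$\cF_k$ and $\ell(c_k)$ has expectation $\cL_{\cF_k}$.
Take expectations in (\ref{eq:chain}).
\end{proof}

For comparison, the proof in~\cite{Yasuda} also uses (\ref{eq:nested}), for
$c'=c\cup\{i\}$, but first needs an identity which in our notation reads
\begin{align*}
\cL_{\cF_k}-\cL_{\cF_{k+1}}
=\sum_{c\in\cF_k}\sum_{i\in\bar{c}}
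\frac{\ell(c)-\ell(c\cup\{i\})}{(n-k)|\cF_k|}.
\end{align*}
Its verification, left to the reader there, consists of counting the pairs
$(c,i)$ that produce each larger block and then matching the normalizations
through $(n-k)\binom{n}{k}=(k+1)\binom{n}{k+1}$.
The proof above needs neither this identity nor the remainder terms, and it
gives all the inequalities at once.

\subsection{Combinatorial Content of the Theorem}

The following remark is not needed for the proof.
It shows that some combinatorial step is unavoidable, because
Proposition~\ref{prop:mono} contains the local LYM
inequality~\cite{Bollobas}.
This inequality says that, if a family $\cU$ of nonempty subsets of $\Omega$ is
closed under taking supersets, then $|\cU\cap\cF_k|/|\cF_k|$ is nondecreasing
in $k$.

To deduce it, let $u$ be the indicator function of $\cU$.
Take $\bm{x}\in\{0,1\}^n$, the single datum $\bm{0}$, and the energy
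$E(\bm{x})=-t\,u(\{i\mid x_i=1\})$ with $t>0$.
Equation (\ref{eq:cond}) gives $-\ell(c)=\ln\sum_{s\subseteq c}e^{tu(s)}$.
The sum has at most $2^n$ terms, and none exceeds the term $s=c$. Therefore
\begin{align*}
t\,u(c)\leq-\ell(c)\leq t\,u(c)+n\ln 2.
\end{align*}
Thus $-\cL_{\cF_k}/t\to|\cU\cap\cF_k|/|\cF_k|$ as $t\to\infty$, and
Proposition~\ref{prop:mono} yields the inequality.

\section{Application to Restricted Boltzmann Machines}

Consider an RBM~\cite{Hinton} with visible variables $x_i=\pm1$ ($i\in\Omega$),
hidden variables $h_j=\pm1$ ($j\in H$), biases $\alpha_i,\beta_j$ and weights
$w_{i,j}$.
Summing out the hidden variables leaves a model (\ref{eq:model}) with
\begin{align*}
E(\bm{x})&=-\sum_{i\in\Omega}\alpha_ix_i
-\sum_{j\in H}\ln\cosh\lambda_j(\bm{x}),\\
\lambda_j(\bm{x})&:=\beta_j+\sum_{i\in\Omega}w_{i,j}x_i,
\end{align*}
so both propositions apply.
Evaluating $\cL_{\cF_k}$ involves $\binom{n}{k}$ blocks.
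However, (\ref{eq:chain}) holds for each ordering separately, and we are free to
average over fewer orderings.
As in Katona's cycle method~\cite{Katona}, we keep only the cyclic ones. Define
\begin{align*}
\cG_k:=\big\{\{i,i+1,\ldots,i+k-1\}\mid i\in\Omega\big\},
\end{align*}
with labels read modulo $n$.
The $n$ listed blocks are distinct when $k<n$.
Also, $\cG_1=\cF_1$ and $\cG_n=\{\Omega\}$.

\begin{theorem}\label{prop:cyclic}
For every model (\ref{eq:model}), every data set and every $\bm{\theta}$,
\begin{align*}
\cL_{\cG_1}\geq\cL_{\cG_2}\geq\cdots\geq\cL_{\cG_n}=\LML.
\end{align*}
\end{theorem}
\begin{proof}
Average (\ref{eq:chain}) over the $n$ orderings $(i,i+1,\ldots,i+n-1)$.
\end{proof}

For an RBM and $M$ data, all the values $\lambda_j$ at the data are found in
$O(nM|H|)$ operations.
For one datum and one block of size $k$, the constant $Z$ cancels in
(\ref{eq:cond}), and each of the $2^k$ energy differences that remain costs
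$O(k|H|)$.
Hence $\cL_{\cG_k}$ is computed in $O(k2^knM|H|)$ operations.
For fixed $k$ this is linear in $n$, whereas the same computation for
$\cL_{\cF_k}$ takes $O(n^kM|H|)$.
Proposition~\ref{prop:cyclic}, like Proposition~\ref{prop:mono}, compares the
values of the objective functions.
It makes no claim about the accuracy of their maximizers.

\section{Conclusion}

In this paper, we derived the monotonicity theorem of Yasuda et al.\ from two
facts: enlarging a block cannot increase its conditional probability, and the
first $k$ labels of a uniformly random ordering form a uniformly random block of
size $k$.
The original proof was already short, and the present one removes its only
calculation.
With cyclic orderings, the same argument gives a monotone sequence from the PL
to the true log-likelihood that uses at most $n$ blocks of each size.

\end{document}
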